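\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How Many Repair Delays Are Needed?\\
\large Sharp Bounds for the M/M/1 Queue with Control Vacations and Expensive Repairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kanavetas, Koopmans and Spieksma introduced an M/M/1 queue in which service rate control depends on a sensor, and each repair has to be scheduled at the moment the sensor breaks down. They showed that policies with two repair delays can reduce the average cost. We determine how far such policies are from optimal. We assume that the baseline is the slow rate, that the holding cost is convex and satisfies a doubling condition, and that the repair cost $c_r$ tends to infinity while staying below a fixed multiple of their critical cost. This forces heavy traffic.

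For linear holding costs, the optimal average cost exceeds that of an explicit model with permanent control by a term of order $\log c_r$, whose constant we compute. With two delays, the smallest possible excess is of order $c_r^{1/4}$. We find the exact order for every number $k\geq2$ of delays, uniformly in $k$. It follows that $\log_{3/2}\log c_r-O(1)$ delays are necessary and sufficient for an excess of the optimal order. The lower bounds hold for all randomised, history dependent policies.
\end{abstract}

\section{Introduction}

In this paper, we study the M/M/1 queue with control vacations of Kanavetas, Koopmans and Spieksma~\cite{KKS}. A fast service rate can be used only while a sensor works. When the sensor fails, the controller picks the time of the next repair and learns nothing about the queue until then. A repair therefore buys both service capacity and information, and neither can be bought separately.

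The value of one control period is studied in~\cite{KKS0}. In~\cite{KKS} it is shown that the average cost can be reduced whenever this value, taken in stationarity, exceeds the price of a repair. The policies constructed there use two repair delays: they repair at once on one side of a threshold, and wait a fixed time on the other side. Simulations in~\cite{KKS} suggest that the proven cost reduction is pessimistic. That paper gives no lower bound on the optimal cost, so it leaves open what is lost by using only two delays.

Related problems point in different directions. For control charts with variable sampling intervals, two intervals are optimal~\cite{Reynolds}. In multistage boundary crossing~\cite{Bartroff} and in batched bandits~\cite{Perchet}, each additional stage improves the order of the loss. In the latter problem, a doubly logarithmic number of batches suffices for the optimal order. Our answer has this second shape, and our grid of delays is modelled on the grids of~\cite{Perchet}. Here, however, the number of decisions is unlimited, and only the number of different delays is restricted.

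General Markov Decision Processes with costly observations are treated in~\cite{Huang,Reisinger}, and queues controlled at exogenous Poisson times in~\cite{Nunez}. The idea of shortening a time step near a boundary is familiar from the simulation of stopped diffusions~\cite{Dzougoutov}.

We answer the following questions for expensive repairs.
\begin{itemize}
\item How much does the best policy lose by having to schedule repairs without seeing the queue?
\item How much more is lost with two delays, or with any given number of delays?
\end{itemize}

\subsection*{Problem description}

Customers arrive according to a Poisson$(\lambda)$ process and have exponential service times. While the sensor works, the controller chooses between the rates $\mu_1<\mu_2$, at cost rates $0$ and $c_{\mu_2}>0$. The sensor breaks down at rate $\beta$. At each breakdown the controller selects a \emph{delay} in $[0,\infty]$, which cannot be revised. After this delay the sensor is repaired at cost $c_r$. During the intervening \emph{vacation}, the baseline rate $\mu_1>\lambda$ is used.

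The baseline $\mu_2$ is also considered in~\cite{KKS}. In that case a control period saves at most $c_{\mu_2}/\beta$ in expectation, so expensive repairs never pay.

Holding $i$ customers costs $h(i)$ per unit time. We write $h'(i)=h(i+1)-h(i)$ and
\[
\delta=\mu_2-\mu_1,\qquad \epsilon=\mu_1-\lambda,\qquad \rho=\lambda/\mu_1,\qquad \kappa=c_{\mu_2}+\beta c_r .
\]
The baseline queue has stationary distribution $\pi_\mu(i)=(1-\rho)\rho^i$ and average cost $g_\mu$. The \emph{critical cost} $c_r^*$ of \cite[Definition~2.1]{KKS} is the expected total cost saved by one optimally used control period that starts in $\pi_\mu$.

\begin{assumption}\label{ass:h}
The function $h$ is non-decreasing, convex and non-constant, with $h(0)=0$. There is a constant $C_h$ such that $h'(2i)\le C_hh'(i)$ for all large $i$.
\end{assumption}

\begin{assumption}\label{ass:regime}
The data $\mu_1,\mu_2,\beta,c_{\mu_2},h$ and a number $M\geq1$ are fixed. The repair cost $c_r$ tends to infinity, and $\lambda<\mu_1$ varies with it in such a way that $c_r\le Mc_r^*$.
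\end{assumption}

Both assumptions are in force throughout. The first covers the linear and quadratic costs used in~\cite{KKS}. The inequality in the second is implied by the condition $c_r<c_r^*$ of that paper.

The letters $c,C$ denote positive constants that depend only on the fixed data and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$. Estimates are asserted for all sufficiently large $c_r$, uniformly in the policy and in the number of delays.

The system starts empty with a working sensor. A policy $\phi$ may choose rates and delays at random and on the basis of the entire past. Its average cost $g^\phi$ is the limit superior, as $T\to\infty$, of the expected cost in $[0,T]$ divided by $T$. Let $g^*$ be the infimum of $g^\phi$ over all policies.

Let $\Phi_k$ consist of the policies whose delays all lie in some deterministic set of at most $k$ elements of $[0,\infty]$. We call this set the \emph{menu}, and put $g_k^*=\inf_{\phi\in\Phi_k}g^\phi$. The policy $\phi_{A,B,\ell}$ of~\cite{KKS} takes delay $A$ at queue lengths $i\le\ell$ and delay $B$ otherwise, and uses the service rule that is optimal for a single control period. Thus $\phi_{A,B,\ell}\in\Phi_2$.

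Our benchmark is the \emph{permanent control model}, in which rate $\mu_2$ is always available at cost rate $\kappa$. Let $g^\circ$ be its optimal average cost. Let $L$ be its largest optimal threshold, so that $\mu_2$ is used above $L$. We will see that
\begin{equation}\label{eq:scales}
c_r\asymp L^2h'(L),\qquad g^\circ\asymp Lh'(L),\qquad \log L\asymp\log c_r .
\end{equation}
For $k\geq2$, define
\begin{equation}\label{eq:Psi}
\theta_k=\frac1{2(3/2)^{k-1}-1},\qquad \Psi_k=\log L\cdot\Big(\frac{L}{\log^2L}\Big)^{\theta_k}.
\end{equation}
Note that $\Psi_k\le\Psi_2=\sqrt L$. Our main results, Theorems~\ref{thm:all} and~\ref{thm:k}, state that
\[
g^*-g^\circ=(\Gamma+o(1))\,h'(L)\log L,\qquad g_k^*-g^\circ\asymp h'(L)\,\Psi_k ,
\]
with an explicit coefficient $\Gamma\asymp1$. So two well chosen delays give the leading term $g^\circ$ of the optimal cost, but their second term is too large by a factor of order $\sqrt L/\log L$.

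In Section~\ref{sec:perm} we solve the permanent control model and estimate the queue length during a vacation. Section~\ref{sec:main} contains the main results, for unrestricted delays in Section~\ref{sec:all} and for $k$ delays in Section~\ref{sec:k}. In Section~\ref{sec:lin} we evaluate them for linear holding costs and compare them with the guarantee of~\cite{KKS}.

\section{The permanent control model}\label{sec:perm}

It is classical that this model has an optimal threshold policy~\cite{Crabill,Lippman}. We need an explicit solution of its optimality equation. As in~\cite{George}, we work with the increments $u$ of the relative value function.

For a real number $\xi\geq0$, put $L=\lfloor\xi\rfloor$ and $m(i)=\mu_1+\delta\min\{1,(i+1-\xi)^+\}$. Define
\begin{equation}\label{eq:v}
v(i)=\sum_{j\geq i}\frac{h'(j)}{m(i)}\prod_{n=i+1}^{j}\frac{\lambda}{m(n)}>0,\qquad u(i)=\sum_{j<i}v(j).
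\end{equation}
These functions grow at most polynomially, and $m(i)v(i)=h'(i)+\lambda v(i+1)$. The quantity $\delta u(L)+\delta(\xi-L)v(L)$ is continuous in $\xi$, vanishes at $\xi=0$ and tends to infinity. Fix $\xi$ such that it equals $\kappa$.

The function $W=\kappa-\delta u$ is then strictly decreasing, with $W(L)\geq0>W(L+1)$. Its negative part satisfies $W^-(i+1)-W^-(i)=(m(i)-\mu_1)v(i)$. Taking differences shows that
\begin{equation}\label{eq:oe}
g^\circ=h(i)+\lambda u(i+1)-\mu_1u(i)-W^-(i)
\end{equation}
does not depend on $i\geq0$. Since $-W^-=\min\{0,\kappa-\delta u\}$, this is the average cost optimality equation. Hence $g^\circ$ and $L$ are the quantities defined in the introduction.

\subsection{The cost of a wrong action}

Put $w=W/h'(L)$. Up to the factor $h'(L)$, the function $w^+$ is the loss rate of serving fast and $w^-$ is the loss rate of serving slowly. We also put
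\[
\omega(i)=\frac{w(i)}{(L-i)^2}\quad\text{for } i<L,\qquad \omega(i)=0\quad\text{for } i\geq L .
\]

\begin{proposition}\label{prop:w}
We have $L\to\infty$ and $\epsilon L\le C$. In particular, $\rho^{2L}\geq c$. Equation~\eqref{eq:scales} holds, and
\begin{align}
cd^2&\le w(L-d)\le C(d+1)^2, && 0\le d\le L,\label{eq:wplus}\\
c(i-L-1)^+&\le w^-(i)\le C\vartheta^{-1}e^{\vartheta(i-L)}, && i\geq0,\ \vartheta\geq1/L,\label{eq:wminus}\\
|\omega(j)-\omega(i)|&\le C|j-i|/(L-i), && i<L,\ j\geq0.\label{eq:omega}
\end{align}
\end{proposition}

\begin{proof}
By~\eqref{eq:v}, $u(L+1)$ is bounded by a function of $L$ alone. As $\kappa<\delta u(L+1)$, we get $L\to\infty$. Assumption~\ref{ass:h} now gives $h'(i)\geq ch'(L)$ for $i\geq L/2$. It also gives $h'(i)\le Ch'(L)(1+i/L)^\gamma$ for all $i$ and a fixed $\gamma$. Therefore
\begin{align}
ch'(L)&\le v(i)\le Ch'(L)(1+i/L)^\gamma, && i\geq L,\label{eq:vhigh}\\
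v(L-d)&=\frac1{\mu_1}\sum_{n<d}\rho^nh'(L-d+n)+\rho^dv(L), && 0\le d\le L.\label{eq:vlow}
\end{align}

Next we bound $c_r^*$. The increments $u_\mu$ of the relative value function of the baseline queue are given by~\eqref{eq:v} with $m\equiv\mu_1$. Let $I(t)$ be the queue length. By Dynkin's formula, a control period of length $\sigma$ saves
\begin{equation}\label{eq:save}
\E\int_0^\sigma\one\{\mu_2\text{ is used at time }t\}\big(\delta u_\mu(I(t))-c_{\mu_2}\big)\,dt .
\end{equation}
When started in $\pi_\mu$, the process $I$ is dominated by a stationary baseline queue independent of $\sigma$. Hence
\begin{equation}\label{eq:cstar}
c_r^*\le\frac\delta\beta\sum_i\pi_\mu(i)u_\mu(i)=\frac{\delta}{\beta\mu_1}\sum_n(n+1)\rho^{n+1}h'(n).
\end{equation}
Suppose that $\epsilon L\geq1$. Then $h'(n)\le Ch'(L)(1+\epsilon n)^\gamma$, so $c_r^*\le Ch'(L)/\epsilon^2$. On the other hand, \eqref{eq:vlow} gives $v(i)\geq ch'(L)/\epsilon$ for $L/2\le i\le3L/4$. Thus $\kappa\geq\delta u(L)\geq cLh'(L)/\epsilon$. Since $\kappa\le2\beta Mc_r^*$, we conclude that $\epsilon L\le C$.

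Equations~\eqref{eq:vhigh} and~\eqref{eq:vlow} now give $v(L-d)\asymp(d+1)h'(L)$. Summing, and using $0\le W(L)\le\delta v(L)$, proves~\eqref{eq:wplus}. Equation~\eqref{eq:scales} follows from $\kappa=W(0)$, $g^\circ=\lambda v(0)$ and the polynomial growth of $h'$.

Summing~\eqref{eq:vhigh} gives $c(x-1)\le w^-(L+x)\le Cx(1+x/L)^\gamma$ for $x\geq1$. The right side is at most $C\vartheta^{-1}(1+\vartheta x)^{\gamma+1}$, which proves~\eqref{eq:wminus}.

Finally, $|w(j+1)-w(j)|\le C(L-j)$ for $j<L$. Hence $|\omega(j+1)-\omega(j)|\le C/(L-j)$ for these $j$. This gives~\eqref{eq:omega} when $|j-i|<(L-i)/2$. In the other case it holds because $\omega$ is bounded.
\end{proof}

\subsection{The queue during a vacation}

Let $Y_s$ be the length of the baseline queue at time $s$, and let $\E_i$ denote expectation given $Y_0=i$.

\begin{proposition}\label{prop:Y}
The following estimates hold for all $i\geq0$.
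\begin{enumerate}
\item[(a)] For $|\vartheta|\le1$ and $s\geq0$, $\ \E_ie^{\vartheta(Y_s-i)}\le4\exp\big(\mu_1s(\vartheta^2+\vartheta^4)+\epsilon s\vartheta^-\big)$.
\item[(b)] For $s\le L^2$, $\ \E_i(Y_s-i)^2\le Cs$.
\item[(c)] If $i<L$ and $s\le(L-i)^2/(4\mu_1\log L)$, then $\E_iw^-(Y_s)\le C$.
\item[(d)] If $L\le s\le L^2$ and $x:=(L-i)^+\le\sqrt s\log L$, then
\[
\E_iw^-(Y_s)\geq c\sqrt s\,\exp\Big(-\frac{x^2}{4\mu_1s}-\frac{Cx}{\sqrt s}\Big).
\]
Moreover, $\E_iw^-(Y_s)\geq cL$ for all $s\geq L^2/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $S$ be the random walk from $0$ with upward rate $\lambda$ and downward rate $\mu_1$. The reflection formula gives
\[
S_s\le Y_s-i\le\max_{r\le s}(S_s-S_r),
\]
and the right side is distributed as $\max_{r\le s}S_r$. We have $\E e^{\vartheta S_s}=e^{s\Lambda(\vartheta)}$, where
\[
\Lambda(\vartheta)=2\mu_1(\cosh\vartheta-1)-\epsilon(e^\vartheta-1).
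\]
This proves (a) for $\vartheta\le0$. For $\vartheta>0$, dominate $S$ by the symmetric walk $\bar S$ with both rates $\mu_1$, and apply Doob's $L^2$ inequality to $e^{\vartheta\bar S/2}$. The same inequality, applied to the martingale $S_s+\epsilon s$, bounds the left side of (b) by $C(s+\epsilon^2s^2)\le Cs$.

For (c), put $d=L-i$ and combine (a) with~\eqref{eq:wminus}. If $d=1$, take $\vartheta=1$. If $d\geq2$, take $\vartheta=2\log d/d\in[1/L,1]$. Then $\mu_1s\vartheta^2\le\log d$ and $\mu_1s\vartheta^4\le C$, so the bound is at most $Cd\cdot d^{-2}\cdot d$.

For (d), tilt the law of $S$ by $e^{\vartheta S_s-s\Lambda(\vartheta)}$, with $\vartheta=(x+K\sqrt s)/(2\mu_1s)$ and a constant $K$. We have $s\vartheta^3\to0$ and $\epsilon s\le C\sqrt s$. Under the new law, $S_s$ therefore has mean $x+K\sqrt s+O(\sqrt s)$ and variance $O(s)$, with implied constants independent of $K$. For a large fixed $K$, the event $x+2\sqrt s\le S_s\le x+2K\sqrt s$ thus has tilted probability at least $1/2$. Using $\Lambda(\vartheta)\geq\mu_1\vartheta^2-2\epsilon\vartheta$, we find
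\[
\Pb_i(Y_s\geq L+2\sqrt s)\geq\tfrac12e^{s\Lambda(\vartheta)-\vartheta(x+2K\sqrt s)}\geq\tfrac12e^{-\mu_1s\vartheta^2-C\sqrt s\,\vartheta}.
\]
Together with~\eqref{eq:wminus}, this gives the first claim. The second follows by applying the first to the last $L^2/2$ time units.
\end{proof}

For $1\le D\le L$, let $e_D(i)=e^{-|L-i|/D}$. Summation, and part (b) with Jensen's inequality, give
\begin{equation}\label{eq:eD}
\sum_ie_D(i)\le CD,\qquad \E_ie_D(Y_s)\geq c\,e_D(i)\quad\text{for }s\le D^2 .
\end{equation}

\section{Scheduling the repairs}\label{sec:main}

We describe a policy $\phi$ by its occupation measures. Let $p_0^T(i)$ be the expected fraction of $[0,T]$ with $i$ customers and a broken sensor. Let $p_1^T(i)$ and $p_2^T(i)$ be the expected fractions with $i$ customers, a working sensor and rate $\mu_1$ or $\mu_2$, respectively. Let $p^T$ be the sum of the three.

The number of jumps from $i-1$ to $i$ exceeds the number of jumps back by $0$ or $1$. Thus
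\[
0\le\lambda p^T(i-1)-\mu_1p^T(i)-\delta p_2^T(i)\le1/T,\qquad i\geq1 .
\]
In particular $p^T(i)\le\rho^i$, so we may pass to the limit in sums against functions of polynomial growth. Fix a sequence $T\to\infty$ along which the expected cost per unit time tends to $g^\phi$ and all these fractions converge. Denote the limits by $p_0,p_1,p_2,p$ and put $q=p_1+p_2$. Then $p$ is a probability distribution, and
\begin{equation}\label{eq:balance}
\lambda p(i-1)=\mu_1p(i)+\delta p_2(i),\qquad i\geq1 .
\end{equation}

We write $\ip pf=\sum_ip(i)f(i)$ and define the \emph{excess} of $\phi$ by
\[
R=(g^\phi-g^\circ)/h'(L).
\]
We call a policy \emph{eager} if it uses $\mu_2$ exactly when the sensor works and the queue is not empty.

\begin{proposition}\label{prop:excess}
Every policy satisfies $R\geq\ip{p_0+p_1}{w^-}+(\beta c_r/\kappa)\ip q{w^+}$. Every eager policy satisfies $R\le\ip{p_0}{w^-}+\ip q{w^+}$.
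\end{proposition}

\begin{proof}
The numbers of repairs and breakdowns differ by at most one, and breakdowns occur at rate $\beta$ while the sensor works. So $g^\phi=\ip ph+\beta c_r\ip{p_1}1+\kappa\ip{p_2}1$. Averaging~\eqref{eq:oe} over $p$ and using~\eqref{eq:balance} gives $g^\circ=\ip ph+\delta\ip{p_2}u-\ip p{W^-}$. Hence
\[
g^\phi-g^\circ=\ip{p_0+p_1}{W^-}+\ip{p_2}{W^+}+\beta c_r\ip{p_1}1 .
\]
The first claim follows from $W^+\le\kappa$ and $\beta c_r\le\kappa$. For an eager policy, $p_1$ is concentrated at $0$, where $W(0)=\kappa$. This gives the second claim.
\end{proof}

Note that $\beta c_r/\kappa\to1$. The next proposition shows that a small excess forces $p$ to be close to a truncated geometric distribution. Put $Z=\sum_{i=0}^L\rho^i\asymp L$.

\begin{proposition}\label{prop:profile}
For every policy the following statements hold.
\begin{enumerate}
\item[(a)] The sequence $\rho^{-i}p(i)$ is non-increasing, and $\sum_{i\geq1}p_2(i)\le Cp(0)$.
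\item[(b)] For $i<L$, we have $\sum_{j\le i}q(j)\le CR/(L-i)^2$ and $\rho^{-i}p(i)\geq p(0)-CR/(L-i)^2$.
\item[(c)] For integers $d\geq1$, we have $\sum_{i>L+d}p(i)\le CR/d+Cp(0)$.
\item[(d)] If $R\le C\sqrt L\,(1+Lp(0))$, then $Zp(0)=1+o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Equation~\eqref{eq:balance} gives $\delta\sum_{i\geq1}p_2(i)=\mu_1p(0)-\epsilon$ and
\begin{equation}\label{eq:drop}
\rho^{-i}p(i)=p(0)-\frac\delta{\mu_1}\sum_{j=1}^i\rho^{-j}p_2(j).
\end{equation}
This proves (a). Part (b) follows from Proposition~\ref{prop:excess}, \eqref{eq:wplus} and~\eqref{eq:drop}. Part (c) follows from Proposition~\ref{prop:excess}, \eqref{eq:wminus} and (a).

For (d), take $d=\lceil L^{3/4}\rceil$. Summing the bounds on $p$ in (a)--(c) yields
\[
(Z-d)p(0)-CR/d\le1\le(Z+Cd)p(0)+CR/d .
\]
Here $d=o(Z)$ and $R/d=o(1+Zp(0))$, which proves the claim.
\end{proof}

So far we have not used that a delay is fixed at the start of the vacation. This enters through the following proposition. Write $G_f(i,t)=\int_0^t\E_if(Y_s)\,ds$.

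\begin{proposition}\label{prop:vac}
Let $f$ have polynomial growth and let $b$ be bounded. Suppose that $G_f(i,t)\le b(i)$ whenever $\phi$ can choose the finite delay $t$ at queue length $i$. Suppose also that $G_f(i,t')$ is bounded from above, over all $i$ and all finite $t'$ not exceeding a delay that $\phi$ can choose at $i$. Then
\[
\ip{p_0}f\le\beta\ip qb .
\]
\end{proposition}

\begin{proof}
Consider a breakdown at time $\tau\le T$, with queue length $i$ and chosen delay $t$. Given the past, its vacation contributes $G_f(i,\min\{t,T-\tau\})$ to $T\ip{p_0^T}f$. At most one breakdown has $t>T-\tau$. The expected number of breakdowns at queue length $i$ is $\beta T(p_1^T(i)+p_2^T(i))$. Hence $T\ip{p_0^T}f-\beta T\ip{p_1^T+p_2^T}b$ is bounded from above as $T\to\infty$. Divide by $T$.
\end{proof}

The second hypothesis is immediate in each application below. Either the policy has only finitely many pairs $(i,t)$ with $t>0$, all with $t<\infty$, or $f$ is bounded from above and $G_f(\cdot,t)\le\sup b^+$ for all large $t$.

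\subsection{Unrestricted delays}\label{sec:all}

A repair at distance $d$ below $L$ loses an amount of order $d^2$. For $d$ of order $L$, Proposition~\ref{prop:Y} shows that it is safe to wait for a time $d^2/(4\mu_1\log L)$, and not much longer. So the loss per unit time is of order $\log L$, and it is incurred far from the threshold. Averaging over the queue length leads to the coefficient
\[
\Gamma=\frac{4\mu_1}{\beta Z}\sum_{i<L}\rho^i\omega(i).
\]
By~\eqref{eq:wplus}, $\Gamma\asymp1$.

\begin{theorem}\label{thm:all}
Under Assumptions~\ref{ass:h} and~\ref{ass:regime},
\[
g^*=g^\circ+(\Gamma+o(1))\,h'(L)\log L .
\]
The same expansion holds for the cost of the eager policy that takes the delay
\[
\tau(i)=\frac{((L-i)^+)^2}{4\mu_1\log L}
\]
after a breakdown at queue length $i$.
\end{theorem}

\begin{proof}
By~\eqref{eq:wplus}, \eqref{eq:omega} and Proposition~\ref{prop:Y}(b),
\begin{equation}\label{eq:flat}
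\E_i\omega(Y_s)=(1+o(1))\,\omega(i),\qquad\text{uniformly in } i<L \text{ and } s\le2\tau(i).
\end{equation}

\emph{Upper bound.} Consider the stated policy. Propositions~\ref{prop:Y}(c) and~\ref{prop:vac}, with $f=w^--C$ and $b=0$, give $\ip{p_0}{w^-}\le C$. By~\eqref{eq:flat},
\[
G_\omega(i,\tau(i))\geq(1-o(1))\frac{w(i)}{4\mu_1\log L},\qquad i<L .
\]
Proposition~\ref{prop:vac} with $f=-\omega$, followed by Proposition~\ref{prop:profile}(a), now gives
\[
\sum_{i<L}q(i)w(i)\le(1+o(1))\frac{4\mu_1\log L}\beta\ip{p_0}\omega\le(1+o(1))\,Zp(0)\,\Gamma\log L .
\]
Since $w(L)\le C$, Proposition~\ref{prop:excess} yields $R\le C+(1+o(1))Zp(0)\Gamma\log L$. Proposition~\ref{prop:profile}(d) applies and completes the upper bound.

\emph{Lower bound.} It suffices to consider policies with $R\le\sqrt L$. Fix $0<\eta<1/4$ and put
\[
f(i)=(1-\eta)\frac{4\mu_1\log L}\beta\,\omega(i)\,\one\{i\le(1-4\eta)L\}\le C\log L .
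\]
We claim that
\begin{equation}\label{eq:claim}
G_{f-w^-}(i,t)\le w^+(i)/\beta+1\qquad\text{for all } i \text{ and } t .
\end{equation}
Let $d=\max\{L-i,\eta L\}$ and $t_d=(1+\eta)d^2/(4\mu_1\log L)$. For every $s\geq t_d$, Proposition~\ref{prop:Y}(d) gives
\[
\E_iw^-(Y_s)\geq L^{\eta/(1+\eta)-o(1)}\geq\max f .
\]
Therefore $G_{f-w^-}(i,t)\le G_f(i,t_d)$.

If $L-i\geq\eta L$, then \eqref{eq:flat} gives $G_f(i,t_d)\le(1-\eta^2)(1+o(1))w(i)/\beta\le w(i)/\beta$. If $L-i<\eta L$, then $f(Y_s)>0$ requires $Y_s-i\le-3\eta L$. Apply Proposition~\ref{prop:Y}(a) with $\vartheta=-3\log L/(\eta L)$. For $s\le t_d$, this event has probability at most
\[
C\exp\big(-9\log L+\tfrac94(1+\eta)\log L\big)\le CL^{-6}.
\]
So $G_f(i,t_d)\le1$, and \eqref{eq:claim} is proved.

Propositions~\ref{prop:vac} and~\ref{prop:excess} turn~\eqref{eq:claim} into
\[
\ip{p_0}f\le\ip{p_0}{w^-}+\ip q{w^+}+\beta\le(1+o(1))R+\beta .
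\]
By Proposition~\ref{prop:profile}(b) and (d), we have $p(i)\geq(1-o(1))\rho^i/Z$ for $i\le(1-4\eta)L$, and $\ip qf=o(1)$. Hence
\[
\ip{p_0}f=\ip pf-\ip qf\geq(\Gamma-C\eta-o(1))\log L .
\]
As $\eta$ was arbitrary, the lower bound follows.
\end{proof}

The logarithm is caused by the lack of information. To see this, suppose that the queue could be watched during vacations and that repairs could be made at any time. Use eager service, and repair as soon as more than $L$ customers are present. Proposition~\ref{prop:excess} still holds, and $\ip{p_0}{w^-}=0$. Each control period after the first starts above $L$, so by~\eqref{eq:wplus} the expected integral of $w^+$ over it is at most $C$. Such periods start at rate at most $\beta$, and hence $R\le C$.

\subsection{At most $k$ delays}\label{sec:k}

We first construct a good menu. Let $n=k-1\geq1$ and $Q=\Psi_k/\log L\geq1$. Define
\[
D_j=2^{-j}LQ^{1-(3/2)^j}\quad(0\le j<n),\qquad D_n=\sqrt{L\Psi_k},
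\]
\[
A_j=\frac{D_j^2}{4\mu_1\log L}\quad(1\le j<n),\qquad A_n=D_n^2 .
\]
Let $\phi_k\in\Phi_k$ be the eager policy with the following delays. At queue length $i$ it takes $A_j$ for the smallest $j\in\{1,\dots,n\}$ with $L-i>D_j$. If there is no such $j$, it repairs at once.

\begin{proposition}\label{prop:upper}
The excess of $\phi_k$ is at most $C\Psi_k$.
\end{proposition}

\begin{proof}
Sums over $j$ run over the indices that the policy actually uses. If $A_j$ is used at $i=L-d$, then $1\le d\le D_{j-1}\le L$ and $A_j\le d^2$. Put
\[
F=1+D_ne_{D_n}+\sum_j\frac{D_{j-1}^2}{A_j}\,e_{D_{j-1}} .
\]
For such $i$ and $j$, equations~\eqref{eq:wplus} and~\eqref{eq:eD} give $w(i)\le CD_{j-1}^2\le CG_F(i,A_j)$.

We also have $G_{w^-}(i,A_j)\le CG_F(i,A_j)$. For $j<n$ this follows from Proposition~\ref{prop:Y}(c). For $j=n$, use \eqref{eq:wminus} and Proposition~\ref{prop:Y}(a) with $\vartheta=1/D_n$. They give $\E_iw^-(Y_s)\le CD_ne_{D_n}(i)$ for $s\le A_n$, and \eqref{eq:eD} applies.

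Where the delay is $0$, we have $w^+(i)\le CD_n^2$. So Proposition~\ref{prop:vac} applies with $f=w^--CF$ and $b=CD_n^2-w^+/\beta$. As the policy is eager, Proposition~\ref{prop:profile}(a) gives $\ip q1\le Cp(0)$. With Proposition~\ref{prop:excess}, we obtain
\[
R\le C\ip{p_0}F+CD_n^2p(0)\le C+Cp(0)\Big(D_n^2+\sum_j\frac{D_{j-1}^3}{A_j}\Big).
\]
For $j<n$ we have $D_{j-1}^3/D_j^2=2^{3-j}LQ$, so these terms sum to at most $CL\Psi_k$. For $j=n$ we have
\[
D_{n-1}^3\le L^3Q^{2-1/\theta_k}=(LQ\log L)^2=(L\Psi_k)^2 ,
\]
so this term is at most $L\Psi_k$. Thus $R\le C+Cp(0)L\Psi_k$, and Proposition~\ref{prop:profile}(d) finishes the proof.
\end{proof}

For the lower bound, we show that a small excess forces the menu to meet many disjoint intervals. In the next two propositions, $\phi$ has a finite menu and excess $R\le\sqrt L$. By Theorem~\ref{thm:all} we have $R\geq1$, and by Proposition~\ref{prop:profile}(d) we have $p(0)\asymp1/L$. Put
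\[
N=\sqrt{RL}\in[L^{1/2},L^{3/4}].
\]

\begin{proposition}\label{prop:short}
There is a constant $C_1$ such that the menu contains a delay of at most $C_1N$.
\end{proposition}

\begin{proof}
Let $d=\lceil KN\rceil$, so that $R/d^2\le Cp(0)/K^2$. By Proposition~\ref{prop:profile}, the sequence $\rho^{-i}p(i)$ is at least $p(0)-CR/d^2$ at $i=L-d$. At $i=L+2d$ it is at most $CR/d^2+Cp(0)/d$. For a large fixed $K$, it therefore drops by at least $p(0)/2$ between these points. By~\eqref{eq:drop},
\[
\sum_{|i-L|\le2d}q(i)\geq cp(0).
\]
Let $A$ be the minimum of $d^2$ and the smallest delay in the menu. By~\eqref{eq:eD}, Proposition~\ref{prop:vac} applies with $f=-e_d$ and $b(i)=-cA\one\{|i-L|\le2d\}$. It gives $cAp(0)\le\ip{p_0}{e_d}\le Cdp(0)$. So $A\le Cd<d^2$, which proves the claim.
\end{proof}

The next proposition is the main step. The queue must spend a fraction of order $D/L$ of the time at distance about $D$ below $L$. Very long vacations cannot supply this time, because they would overshoot $L$ too often. Very short ones would need too many repairs.

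\begin{proposition}\label{prop:window}
There are constants $K,c_2,C_2$ such that, for every $D$ with $KN\le D\le L/2$, the menu contains a delay in the interval
\[
\mathcal I(D)=\Big[\,c_2\frac{D^3}{N^2},\ C_2\frac{D^2}{\log(D/N)}\,\Big].
\]
\end{proposition}

\begin{proof}
We fix $C_2\geq1$ in Step~2 and choose $K$ large after that. No other constant depends on these two. Let $t_0=C_2D^2/\log(D/N)$, and note that $2L\le t_0\le D^2$.

\emph{Step 1: a test function.} Let $J=\{i:L-2D\le i\le L-D\}$ and $\psi(i)=(1+|L-i|/D)^{-2}$. Since $R/D^2\le1/(K^2L)$, Proposition~\ref{prop:profile}(b) gives $\ip{p_0}{\one_J}\geq cD/L$. Moreover, $\ip{p_0}\psi\le CD/L$ and $\ip{p_0}{w^-}\le R=N^2/L$. Hence there is a constant $\eta>0$ such that
\begin{equation}\label{eq:test}
f=\one_J-\eta\psi-\eta\frac D{N^2}w^-\qquad\text{satisfies}\qquad\ip{p_0}f\geq cD/L .
\end{equation}
Jensen's inequality and Proposition~\ref{prop:Y}(b) give
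\begin{equation}\label{eq:psi}
\E_i\psi(Y_s)\geq\Big(1+\frac{|L-i|+C\sqrt s}D\Big)^{-2},\qquad s\le L^2 .
\end{equation}

\emph{Step 2: $G_f(i,t)\le0$ for all $i$ and all $t\geq t_0$.} If $t>L^2$, Proposition~\ref{prop:Y}(d) gives $G_f(i,t)\le t(1-cDL/N^2)\le t(1-cK^2)\le0$.

Now let $t_0\le t\le L^2$, and put
\[
X=\frac{D\sqrt t}{N^2},\qquad y=\frac{(L-2D-i)^+}{\sqrt{4\mu_1t}},\qquad y_0=2\sqrt{\log X}.
\]
The definitions imply
\[
K\le D/N\le X\le L,\qquad \sqrt t/D\le X,\qquad D^2/t\le(\log X)/C_2 .
\]
Apply Proposition~\ref{prop:Y}(a) with $\vartheta=z/\sqrt{\mu_1t}$. Since $t\geq L$, we obtain
\begin{equation}\label{eq:reach}
\Pb_i(Y_s\in J)\le5e^{z^2-2zy},\qquad 0\le z\le y_0,\quad s\le t .
\end{equation}

Suppose first that $y\geq y_0$. With $z=y_0\geq1$, the bound in~\eqref{eq:reach} is at most
\[
5e^{-yy_0}\le5e^{-y/4}X^{-3}\le C(1+y)^{-2}X^{-3}.
\]
By~\eqref{eq:psi}, $\E_i\psi(Y_s)\geq c(1+y)^{-2}X^{-2}$ for $s\le t$. As $X\geq K$ is large, $\E_if(Y_s)\le0$ for all $s\le t$.

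Suppose next that $y<y_0$. With $z=y$, \eqref{eq:reach} gives $G_{\one_J}(i,t)\le5te^{-y^2}$. We also have
\[
(L-i)^+\le2D+y\sqrt{4\mu_1t}\le C\sqrt{t\log L}.
\]
So Proposition~\ref{prop:Y}(d) applies for $0.95t\le s\le t$. Because $1/0.95<9/8$, there is a constant $C'$ such that
\[
\frac D{N^2}\,\E_iw^-(Y_s)\geq cX\exp\Big(-\frac98y^2-C'\frac{D^2}t\Big)
\]
for these $s$. Take $C_2=\max\{1,4C'\}$. As $y^2/8<\frac12\log X$, the right side is at least $cX^{1/4}e^{-y^2}$. Hence $G_f(i,t)\le te^{-y^2}(5-cK^{1/4})\le0$.

\emph{Step 3: $G_f(i,t)\le0$ for $i>L-D/2$ and $t\le t_0$.} For $s\le t_0$, Proposition~\ref{prop:Y}(b) gives
\[
\Pb_i(Y_s\in J)\le\frac{Cs}{(i-L+D)^2}\le\frac{CC_2}{\log K}\,\psi(i).
\]
By~\eqref{eq:psi}, $\E_i\psi(Y_s)\geq c\psi(i)$. So $\E_if(Y_s)\le0$ when $K$ is large.

\emph{Step 4: conclusion.} Let $A$ be the largest delay in the menu that is at most $t_0$, with $A=0$ if there is none. By Steps~2 and~3 and the bound $f\le1$, Proposition~\ref{prop:vac} applies with $b(i)=A\one\{i\le L-D/2\}$. Combining it with~\eqref{eq:test} and Proposition~\ref{prop:profile}(b), we get
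\[
c\,\frac DL\le\beta A\sum_{i\le L-D/2}q(i)\le CA\,\frac{N^2}{LD^2}.
\]
Thus $A\geq c_2D^3/N^2>0$, as required.
\end{proof}

\begin{theorem}\label{thm:k}
Under Assumptions~\ref{ass:h} and~\ref{ass:regime}, there are constants $c,C>0$ such that, for all sufficiently large $c_r$ and simultaneously for all $k\geq2$,
\[
c\,h'(L)\Psi_k\le g_k^*-g^\circ\le C\,h'(L)\Psi_k ,
\]
with $\Psi_k$ given by~\eqref{eq:Psi}.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, let $\phi\in\Phi_k$. Since $\Psi_k\le\sqrt L$, we may assume that $R\le\sqrt L$.

Proposition~\ref{prop:short} provides a delay of at most $C_1N$. Apply Proposition~\ref{prop:window} with $D$ a sufficiently large constant multiple of $N$. This provides a second, strictly larger delay of at most $C_3N^2$, for a constant $C_3$.

Choose a constant $K'\geq1$ with $c_2K'^3>C_3$, and define
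\[
B_2=K'N^{4/3},\qquad V=\frac{7C_2N^2}{c_2\log L},\qquad B_{j+1}=(VB_j^2)^{1/3}\quad(j\geq2).
\]
As $N\geq\sqrt L$, we have $B_2<V$, so the sequence $(B_j)$ is increasing. In particular $B_j/N\geq L^{1/6}\geq K$. The left endpoint of $\mathcal I(B_2)$ exceeds $C_3N^2$. The left endpoint of $\mathcal I(B_{j+1})$ equals $7C_2B_j^2/\log L$, which exceeds the right endpoint of $\mathcal I(B_j)$.

If $B_k\le L/2$, the intervals $\mathcal I(B_2),\dots,\mathcal I(B_k)$ would provide $k-1$ further delays. The menu would then have at least $k+1$ elements. Hence $B_k>L/2$.

Put $r=(2/3)^{k-2}$ and $U=R/\log L$, so that $N^2=UL\log L$. Then
\[
L/2<B_k=V^{1-r}B_2^{\,r}\le C(UL)^{1-r}(UL\log L)^{2r/3}.
\]
This says that $U^{1-r/3}\geq c(L/\log^2L)^{r/3}$. Since $1-r/3\geq2/3$ and $r/(3-r)=\theta_k$, we obtain $R\geq c\Psi_k$, with $c$ independent of $k$.
\end{proof}

\begin{corollary}\label{cor}
Let Assumptions~\ref{ass:h} and~\ref{ass:regime} hold.
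\begin{enumerate}
\item[(a)] The policies of~\cite{KKS} satisfy
\[
\inf_{A,B,\ell}g^{\phi_{A,B,\ell}}-g^*\asymp h'(L)\sqrt L .
\]
This order is attained by $A=L^{3/2}$, $B=0$ and $\ell=\lceil L-L^{3/4}\rceil-1$.
\item[(b)] Let $k\geq2$ depend on $c_r$. Then $g_k^*-g^\circ=O(g^*-g^\circ)$ if and only if $k\geq\log_{3/2}\log c_r-O(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bound in (a) follows from Theorems~\ref{thm:all} and~\ref{thm:k}. The stated choice of $A,B,\ell$ gives the delays of $\phi_2$. It remains to check that the service rule of~\cite{KKS} is eager.

Let $\tilde u(i)$ be the increment from $i-1$ to $i$ of the relative value function for a single control period, while the sensor works. It is non-negative and non-decreasing in $i\geq1$ by \cite[Proposition~2.1]{KKS}. Let $a$ be the optimal rate at queue length $1$, and $c_a$ its cost rate. Subtracting the optimality equations of that model at queue lengths $1$ and $0$ gives
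\[
(a+\beta)\tilde u(1)=h(1)+c_a+\beta u_\mu(1)+\lambda(\tilde u(2)-\tilde u(1))\geq\beta u_\mu(1)=\beta g_\mu/\lambda .
\]
As $\epsilon\to0$, we have $g_\mu\to\infty$. So $\delta\tilde u(i)>c_{\mu_2}$ for all $i\geq1$, and the rule is eager.

For (b), the two theorems give $(g_k^*-g^\circ)/(g^*-g^\circ)\asymp(L/\log^2L)^{\theta_k}$. This is bounded exactly when $(2/3)^k\log L$ is bounded. Finally, $\log L\asymp\log c_r$.
\end{proof}

\section{Results for linear holding costs}\label{sec:lin}

For linear holding costs, the results can be expressed in the original parameters. In this case $c_r\asymp L^2$, and Theorems~\ref{thm:all} and~\ref{thm:k} give the orders in Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{Order of the smallest cost in excess of $g^\circ\asymp\sqrt{c_r}$, for $h(i)=i$ under Assumption~\ref{ass:regime}.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.4}
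\begin{tabular}{|l|c|c|c|c|}
\hline
Number of delays & 2 & 3 & 4 & unrestricted\\
\hline
Excess cost & $c_r^{1/4}$ & $c_r^{1/7}(\log c_r)^{3/7}$ & $c_r^{2/23}(\log c_r)^{15/23}$ & $\log c_r$\\
\hline
\end{tabular}
\end{table}

\begin{proposition}\label{prop:lin}
Let $h(i)=i$, let Assumption~\ref{ass:regime} hold, and suppose that $c_r/c_r^*\to x$. Let $a\geq0$ solve $a-1+e^{-a}=x$. Then
\[
g^*-g^\circ\sim\frac{2(\mu_2-\mu_1)}\beta\Big(\frac1a-\frac1{e^a-1}\Big)\log c_r,\qquad\frac{g_\mu-g^*}{g_\mu}\to e^{-a},
\]
where the bracket is read as $1/2$ if $a=0$.
\end{proposition}

\begin{proof}
Put $a_L=\epsilon L/\mu_1\le C$ and $\chi(z)=(z-1+e^{-z})/z^2$, with $\chi(0)=1/2$. For $n\le L$ we have $\rho^n=e^{-a_Ln/L}+O(1/L)$. Summing~\eqref{eq:vlow} therefore gives
\begin{equation}\label{eq:linw}
w(L-d)=\frac\delta{\mu_1}\,d^2\chi(a_Ld/L)+O(d+1).
\end{equation}

Next, $u_\mu(i)=i/\epsilon$, so \eqref{eq:cstar} reads $c_r^*\le\delta\lambda/(\beta\epsilon^2)$. Conversely, use $\mu_2$ throughout in~\eqref{eq:save}. Since $\E I(t)\geq\lambda/\epsilon-\mu_2t$, this saves at least $\delta\lambda/(\beta\epsilon^2)-O(1/\epsilon)$. Thus $c_r^*\sim\delta\mu_1/(\beta\epsilon^2)$. Together with $\kappa=w(0)$ and~\eqref{eq:linw}, this gives $c_r/c_r^*\sim a_L^2\chi(a_L)$. Hence $a_L\to a$.

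The function $e^z\chi(z)$ is the derivative of $(e^z-1)/z$. By~\eqref{eq:linw}, we get
\[
\Gamma=\frac{4\delta}{\beta(e^{a_L}-1)}\int_0^{a_L}e^z\chi(z)\,dz+o(1)\ \to\ \frac{4\delta}\beta\Big(\frac1a-\frac1{e^a-1}\Big).
\]
The first claim follows from Theorem~\ref{thm:all} and $\log L\sim\frac12\log c_r$.

Finally, $g_\mu=\lambda/\epsilon$ and $g^\circ=\lambda v(0)=(1-\rho^L)g_\mu+O(1)$. As $g^*-g^\circ=O(\log L)=o(g_\mu)$, the second claim follows.
\end{proof}

We end by comparing this with \cite[Theorem~3.3]{KKS}, still for $h(i)=i$. When $c_r<c_r^*$, that theorem guarantees an average cost reduction of $(c_r^*-c_r)/(4(T+1/\beta))$. The delay $T$ used there is at least the relaxation time $(\sqrt{\mu_1}-\sqrt\lambda)^{-2}\geq\mu_1/\epsilon^2$. By~\eqref{eq:cstar}, the guaranteed reduction never exceeds the constant $\delta/(4\beta)$.

By Proposition~\ref{prop:lin}, the best possible reduction is asymptotic to $e^{-a}\mu_1/\epsilon$, which is unbounded. The policy of Corollary~\ref{cor}(a) attains it up to a term of order $c_r^{1/4}$, and no policy with two delays improves on this order.

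\end{document}
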